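# Easy Points First: On Self-Directed Learning of Halfspaces over the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that predicts the labels of a linear threshold function on $\{0,1\}^d$ in an adversarial order needs $\Theta(d^2)$ mistakes. A self-directed learner picks the order itself. This freedom is known to help on random points of the sphere, and when a small fraction of the points may be left unlabeled. On the Boolean cube, to our knowledge, nothing better than the halving algorithm was known. We show that a randomized self-directed learner can label the whole cube, or any subset of it, with $O(d^{2-\alpha})$ expected mistakes, where $\alpha>0$ is an absolute constant. The bound holds for every threshold function, with no assumption on its weights or margin. The proof splits the unlabeled points into cells. A single cell can be learned to exponentially small error with far fewer than $d$ mistakes, and learning a few cells allows most others to be scanned almost like one-dimensional thresholds. A lattice potential bounds the total cost of the exceptions.

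## I. Introduction

How many wrong guesses does it take to label every vertex of the Boolean cube, when the labels come from an unknown halfspace? Does it help if we may choose which vertex to guess next? The first question has a classical answer. There are $2^{\Theta(d^2)}$ halfspaces on $\{0,1\}^d$, and an adversary who controls the order can force a constant number of mistakes per bit of the target's description.

The second question concerns *self-directed learning*. Consider a threshold on $n$ points of a line. An adversary can force about $\log_2 n$ mistakes by binary search. A learner that walks from left to right makes at most one, because its first mistake reveals the whole threshold. Choosing the order helps when it makes mistakes informative.

For $n$ points in dimension $d$, the halving algorithm makes $O(d\log n)$ mistakes. Diakonikolas, Kontonis, Tzamos and Zarifis [1] asked whether self-directed learners can get past this barrier. They showed that they can on random spherical data, and on arbitrary data if only 99% of the points must be labeled. Neither result covers exact learning on the cube. There the weights can be exponentially large, and the points near the boundary can have a different structure at each of many scales. We answer the question positively for the cube and for all of its subsets.

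### A. Related Work

*1) Mistake Bounds for Threshold Functions:* The halving algorithm [2] makes $O(d^2)$ mistakes on the cube. Maass and Turán [3] proved a matching lower bound for adversarial order, and an $\Omega(d^2\log N)$ bound on the grid $\{1,\dots,N\}^d$. Randomization improves the optimal mistake bound in that model by at most a factor of two [4].

*2) Self-Directed Learning:* Goldman and Sloan [5] obtained small mistake bounds for classes such as monomials and boxes. The model was compared with fixed-order learning in [6], and its deterministic mistake bound was characterized combinatorially in [7]. The closest work is [1]. It gives $O(d\log\log n)$ mistakes for $n$ uniform points on the sphere, and $\mathrm{poly}(d)$ mistakes for 99% of any pool. We use its idea of seeking mistakes at large margins.

*3) Geometric Techniques:* Our normalizations come from optimal design [8] and resemble Forster's transform [9]. Jiang [10] combined volume and lattice determinants in a potential for convex minimization. Our width estimate uses the Gaussian-channel view of stochastic localization [11] and the first-degree Hermite projection from the theory of $K$-convexity [12]. We also use the relaxation method [13], boosting [14], weighted majority [15], and volume cuts as in [3].

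### B. Contributions

1. We prove an $O(d^{2-\alpha})$ bound on the expected number of mistakes for every Boolean pool and every halfspace. A polynomial saving on integer grids follows.
2. We identify a stability condition under which a halfspace can be learned to error $e^{-T}$ with only $d/T$ mistakes, for $T$ up to a small power of $d$.
3. We show that every Boolean pool splits into stable cells, a few of which span almost all of the directions occurring within cells.

The constant $\alpha$ is very small, and we do not determine the optimal exponent. The learner is not computationally efficient.

Section II gives the model and definitions. Section III states the results, Section IV describes the learner, and Section V concludes. The proofs are in the Appendix.

## II. System Model

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change between occurrences. We assume that $d$ is large, since halving covers bounded $d$.

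### A. Pool and Target

We append a constant coordinate and rename the dimension, so that the pool is $X\subseteq\{0,1\}^{d-1}\times\{1\}$. The target is a labeling $y_x\in\{-1,+1\}$ of $X$ by a halfspace. For each such labeling we fix a vector $w$ with

$$|w|\le1,\qquad y_x\langle w,x\rangle\ge d^{-d}\quad(x\in X).\tag{1}$$

To obtain it, take a basic solution of the system $y_x\langle v,x\rangle\ge1$. By Cramer's rule and Hadamard's inequality its coordinates are at most $d^{d/2}$ in absolute value, and we normalize it.

### B. Self-Directed Prediction

The learner knows $X$. In a *query* it picks a point, predicts its label and sees the true label. It must query every point, and it pays for wrong predictions only. The target is fixed before the learner draws its random bits. For convenience we allow a labeled point to be queried again at no cost.

There are finitely many targets and finitely many deterministic learners without repeated queries. By the minimax theorem, it therefore suffices to bound the expected number of mistakes when the target is drawn from an arbitrary known prior. Posteriors and entropies below refer to that prior.

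### C. Spread and Stability

Let $S\subseteq X$ be nonempty, let $L=\operatorname{span}(S-S)$, and let $k=\dim L$. The *spread* of $S$ is

$$\phi(S)=\max_\kappa\log\det\big(\operatorname{Cov}(\kappa)|_L\big)-2\log\operatorname{covol}(L\cap\mathbb Z^d)+k\log(44d),\tag{2}$$

where $\kappa$ ranges over probability measures on $S$. A singleton has spread zero. An integer lattice has covolume at least one, so $\phi(S)\le d\log(44d^2)$.

A probability measure $\mu$ with support $S$ is *$K$-stable* if

$$\phi(S)-\phi(S')\le K\Big(1+\log\frac1{\mu(S')}\Big)\qquad\text{for all nonempty }S'\subseteq S.\tag{3}$$

It is *strongly $K$-stable* if (3) holds without the term $1$. Informally, a subset of a stable set cannot be much flatter than the set unless its mass is very small.

## III. On the Impact of Choosing the Order

### A. Main Results

Our main result shows that the quadratic barrier does not apply to self-directed learners.

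**Theorem 1.** *There is an absolute constant $\alpha>0$ such that, for every $X\subseteq\{0,1\}^d$, some randomized self-directed learner labels all of $X$ with $O(d^{2-\alpha})$ expected mistakes on every target halfspace.*

*Proof:* See Appendix B.

**Corollary 1.** *For $0<\varepsilon\le1/2$, every pool in $\{1,\dots,N\}^d$ can be labeled with $O\big((d\log N)^{2-\alpha}\log(1/\varepsilon)\big)$ mistakes, with probability at least $1-\varepsilon$.*

Indeed, a halfspace remains a halfspace when the coordinates are written in binary. We restart the learner whenever it exceeds twice its expected bound. For constant $\varepsilon$ and $\log N\le d^\alpha$, the result is smaller than $d^2\log N$ by a power of $d$.

Theorem 1 rests on two further results. The first concerns a single stable set.

**Theorem 2.** *There is an absolute constant $\alpha_0\in(0,1)$ with the following property. Let $\mu$ be a known $K$-stable measure, where $1\le K\le T$ and $C\le T\le d^{\alpha_0}$. A randomized procedure that always makes at most $d/T$ mistakes outputs a labeling $\hat y$ such that, for every target, $\mu(\hat y\ne y)\le e^{-T}$ with probability at least $1/2$.*

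The second decomposes an arbitrary pool. Outside the proof of Theorem 2 and Appendix A, we fix

$$G=\lfloor d^{\alpha_0/400}\rfloor,\quad J=G^4,\quad\Lambda=G^{15},\quad K=\Lambda^2,\quad T=G^{400},$$

$$R=3dJ\log d,\qquad M=\lceil8K\log d\rceil,\qquad M'=\lceil8RG^{-3}\log d\rceil .$$

**Theorem 3.** *To every nonempty $Z\subseteq X$ one can assign a number $\Psi(Z)\in[0,R]$, a partition of $Z$ into cells, a distribution $\nu$ on the cells, and a measure $\mu_S$ on each cell $S$, with the following properties. Here $\Delta$ is the set of differences $x-x'$ of points in a common cell, and $\mathcal D$ is any fixed family of cells, with $\eta=\nu(\mathcal D)$.*

1. *Every $\mu_S$ is $K$-stable.*
2. *If $\emptyset\ne Z'\subseteq Z$ and $\mu_S(S\cap Z')<e^{-\Lambda}$ for all $S\in\mathcal D$, then $\Psi(Z')\le\Psi(Z)-\Lambda\eta/2$.*
3. *Draw $M$ cells independently from $\nu$ and discard those in $\mathcal D$. Retain each other cell with probability at least $1/2$, given that cell and the past. The differences within retained cells have expected rank at least $\operatorname{rank}\Delta-C(d/J+\eta R)$.*
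4. *Draw $M'$ cells independently from $\nu$. The union of those outside $\mathcal D$ has expected rank at least $\operatorname{rank}Z-C(d/G+\eta R)$.*

By part 3, a number of cells much smaller than $d$ covers almost all directions within cells. Part 4 does the same for the positions of the cells, using somewhat more than $d$ of them. Both guarantees weaken when many cells must be discarded, and part 2 limits how often this can happen as the pool shrinks.

## IV. Methodology

### A. Phases

The learner works in phases. A phase starts with a set $Z\subseteq X$, a compact convex set $\mathcal V$ and a scale $\sigma$. All points outside $Z$ have been labeled, and

$$0,w\in\mathcal V,\qquad|\langle v,x\rangle|\le\sigma\quad(v\in\mathcal V,\ x\in Z).\tag{4}$$

Initially $Z=X$, $\mathcal V$ is the unit ball, and $\sigma=\sqrt d$. Put

$$\delta=2^{-J}\sigma,\qquad\sigma'=8d\delta .$$

The phase restores (4) with $\sigma'$ in place of $\sigma$. By (1), $Z$ is empty after $O(d\log d/J)$ phases. Plain volume cuts would cost about $dJ$ mistakes per phase, and our aim is to save a factor of about $G$.

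### B. Reference Vectors

Apply Theorem 3 to $Z$. Let $c$ be the centroid of

$$\mathcal V^*=\{v\in\mathcal V:\ y_x\langle v,x\rangle\ge-\delta\text{ for all }x\in Z\},$$

taken in its affine hull.

For a finite set $V$ write $\|v\|_V=\max_{z\in V}|\langle v,z\rangle|$. Fix a maximal set $\mathcal N_V\subset\mathbb R^d$ whose pairwise distances in this seminorm exceed $\delta$. By a fixed rule, choose $U\in\mathcal N_\Delta$ and $\hat U\in\mathcal N_{\Delta\cup Z}$ with

$$\|U-c\|_\Delta\le\delta,\qquad\|\hat U-c\|_{\Delta\cup Z}\le\delta .$$

These vectors depend on the target. The learner does not know them, but it knows their posterior distributions.

### C. Steps of a Phase

**Step 1: Learn a few cells.** Draw $M$ cells from $\nu$ and run the procedure of Theorem 2 on each.

**Step 2: Scan many cells.** Draw $M'$ cells from $\nu$. Call a cell *settled* if it is fully labeled, or if it contains a known positive point $x^+$ and a known negative point $x^-$ with $\langle U,x^+\rangle\le\langle U,x^-\rangle$. For each drawn cell, repeat the following pass while the posterior probability that it is unsettled exceeds $q=G^{-2}$.

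1. Condition the posterior of $U$ on the cell being unsettled. Orient each pair of its points as $x\to x'$ so that $\langle U,x\rangle\le\langle U,x'\rangle$ has conditional probability at least $1/2$.
2. Take a directed Hamiltonian path, which every tournament has.
3. Query along the path, first predicting $-1$ and afterwards the previous label. Stop when a positive label is followed by a negative one, or when the path ends.

A pass makes at most two mistakes.

**Step 3: Reduce the scale.** Start from $Z'=Z$ and $\mathcal V'=\mathcal V$. While some $x\in Z'$ and $v\in\mathcal V'$ satisfy $|\langle v,x\rangle|>\sigma'$, take a pair maximizing this quantity. Query $x$, delete it from $Z'$, and intersect $\mathcal V'$ with $\{v:y_x\langle v,x\rangle\ge-\delta\}$.

The predictions in this step are made by weighted majority. There is one expert for each possible value $u$ of $\hat U$, and its initial weight is its posterior probability after Step 2. Let $Z_u=\{x\in Z:|\langle u,x\rangle|\le2\delta\}$. Outside $Z_u$ the expert predicts $\operatorname{sign}\langle u,x\rangle$. On $Z_u$ it predicts the sign that $\langle v,x\rangle$ takes on at least half of the volume of

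$$\mathcal L_u=\{v\in\operatorname{span}Z_u:\ \|v\|_{Z_u}\le8d\sigma',\ \ y_z\langle v,z\rangle\ge-\delta\text{ for }z\in Z_u\setminus Z'\}.$$

The next phase starts from $(Z',\mathcal V',\sigma')$, which satisfies (4).

## V. Conclusion

Choosing the prediction order gives a polynomial saving for halfspaces on the Boolean cube, even when every point must be labeled and the weights are arbitrary. Several questions remain. A shattered pool forces $\Omega(d)$ expected mistakes, so the optimal exponent over Boolean pools lies between $1$ and $2-\alpha$. It would also be useful to avoid the minimax step, and to find a learner that runs in time polynomial in the size of the pool.

## Appendix

### A. Preliminaries

The Gaussian width of a set $P$ is $\omega(P)=\mathbb E\sup_{v\in P}\langle v,\xi\rangle$, where $\xi$ is standard normal. We use the following standard facts.

* **(F1)** By Sudakov's inequality, $P$ has a Euclidean $1/2$-net of size at most $\exp(C\omega(P)^2)$ [16].
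* **(F2)** Suppose $\mathbb E\exp(\langle a,z\rangle^2/K)\le2$ for all unit $a$. Let $0\in P$, and let $f$ be 1-Lipschitz with $f(0)=0$. For independent copies $z_i$ of $z$, symmetrization, contraction and Talagrand's comparison inequality [16] give
$$\mathbb E\sup_{u\in P}\Big|\frac1n\sum_{i\le n}f(\langle u,z_i\rangle)-\mathbb Ef(\langle u,z\rangle)\Big|\le C\omega(P)\sqrt{K/n}.$$
* **(F3)** $\mathbb E_\kappa f\le\mathrm{KL}(\kappa\|\mu)+\log\mathbb E_\mu e^f$ [17].
* **(F4)** If the initial weights sum to one and an expert of weight $p$ makes $m$ mistakes, then weighted majority makes at most $C(m+\log(1/p))$ [15].
* **(F5)** On a convex body of dimension at most $d$, a nonnegative affine function is at most $d+1$ times its value at the centroid. Under the uniform distribution on the body, a linear function whose range has length $D>0$ has density at most $d/D$. Both follow by comparison with cones.

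**Normal coordinates.** Given $S$, choose affine coordinates $x^\circ\in\mathbb R^k$ in which a maximizer $\kappa$ of (2) has mean zero and identity covariance. Moving mass toward $x\in S$ changes the log determinant at rate $|x^\circ|^2-k$, so $|x^\circ|^2\le k$.

Put $\bar x=(x^\circ,1)$. Since $k\le d-1$, we have $|\bar x|^2\le d$. Each $v\in\mathbb R^d$ determines a vector $\bar v$ with $\langle v,x\rangle=\langle\bar v,\bar x\rangle$ on $S$. Since $\mathbb E_\kappa\bar x\bar x^\top=I$, we also have $|\bar v|\le\|v\|_S$.

**Lemma 1.** *Let $\emptyset\ne S'\subseteq S$. Then $0\le\phi(S')\le\phi(S)$. Moreover, in the normal coordinates of $S$:*

*(a) If $\langle a,x^\circ\rangle\ge t\ge0$ on $S'$ for a unit vector $a$, then $\phi(S)-\phi(S')\ge t^2$.*

*(b) If $|\Pi(x^\circ-b)|^2\le m/4$ on $S'$ for a vector $b$ and an orthogonal projection $\Pi$ of rank $m$, then $\phi(S)-\phi(S')\ge m/2$.*

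*Proof:* The value of (2) does not depend on the inner product, so we use that of the normal coordinates. Let $L'$, $k'$ and $\Sigma$ be the difference space, its dimension, and an optimal covariance for $S'$.

Extend a basis of $L'\cap\mathbb Z^d$ to a basis of $L$ by $k-k'$ vectors of $S-S$. These have length at most $2\sqrt d$, and the extended basis generates a sublattice of $L\cap\mathbb Z^d$. Hence

$$\operatorname{covol}(L\cap\mathbb Z^d)\le(2\sqrt d)^{k-k'}\operatorname{covol}(L'\cap\mathbb Z^d),$$

and so $\phi(S')-\phi(S)\le\log\det(\Sigma|_{L'})-(k-k')\log11$.

Let $I\preceq W\preceq4I$. By interlacing, the compression of $W$ to $L'$ has determinant at least $4^{k'-k}\det W$. Using $\log\lambda\le\lambda-1$ and $1+\log4\le\log11$, we obtain

$$\phi(S')-\phi(S)\le\operatorname{tr}(W\Sigma)-k-\log\det W .$$

If the optimal measure on $S'$ has mean $b'$, then $\operatorname{tr}\Sigma\le k-|b'|^2$. Taking $W=I$ proves monotonicity and (a). Nonnegativity follows by comparison with a singleton. Taking $W=I+3\Pi$ proves (b), since $\log4-3/4>1/2$. ∎

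Call a distribution *$K$-regular* if it satisfies three conditions: $|x|^2\le d$; $\mathbb E\exp(\langle a,x\rangle^2/K)\le2$ for all unit $a$; and its covariance has at most $K$ eigenvalues below $1/8$.

**Lemma 2.** *Let $K,t\ge1$. If $\mu$ is $K$-stable and $\mu(S')\ge e^{-t}$, then $\bar x$ is $CKt$-regular under $\mu(\cdot\mid S')$. The same exponential moment bound holds under any probability measure with density at most $e^t$ relative to $\mu$.*

*Proof:* Lemma 1(a) and (3) give $\mu(\langle a,x^\circ\rangle\ge r)\le e^{1-r^2/K}$. This gives the moment bound under $\mu$ with parameter $CK$. By Jensen's inequality, a density bounded by $e^t$ multiplies that parameter by at most $4t$.

Suppose the conditional covariance of $x^\circ$ has $m$ eigenvalues below $1/8$, and let $\Pi$ project onto their eigenvectors. By Markov's inequality, at least half of the mass of $S'$ satisfies the hypothesis of Lemma 1(b). Thus $m/2\le K(2+t)$. The constant coordinate adds one further small eigenvalue. ∎

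The next lemma says that few directions have a short lower tail.

**Lemma 3.** *Let $\mu$ be finitely supported and $K$-regular, with $s\ge\sqrt K\ge1$ and $1\le T\le d$. Then*

$$P=\{v:\ |v|\le1,\ \mu(\langle v,x\rangle<-s)\le e^{-T}\}$$

*satisfies $\omega(P)\le Cs\sqrt d\,T^{-1/8}$.*

*Proof:* Put $\tau=\sqrt T$, $t=2\tau/d$ and $m=\mathbb Ex$. Let $x\sim\mu$, and let $\theta=\sqrt t\,x+\xi$ with $\xi$ independent and standard normal. Draw $x'$ afresh from the conditional law of $x$ given $\theta$. Then $x'\sim\mu$, and

$$I(x';\xi)\le I(x';\theta)=I(x;\theta)\le td/2=\tau .$$

Regularity and (F3) imply $|\mathbb E_\kappa x-m|^2\le CK\,\mathrm{KL}(\kappa\|\mu)$ for every $\kappa$. Therefore $h(\xi)=\mathbb E[x'\mid\xi]-m$ and $m_\theta=\mathbb E[x\mid\theta]$ satisfy

$$\mathbb E|h|^2\le CK\tau,\qquad\operatorname{tr}\operatorname{Cov}(m_\theta)\le CK\tau .$$

We have $\mathbb E[x'\theta^\top]=\sqrt t\,\mathbb E[xx^\top]$ and $\mathbb E[x'x^\top]=\mathbb E[m_\theta m_\theta^\top]$. It follows that

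$$\mathbb E[h\xi^\top]=\sqrt t\,\Gamma,\qquad\Gamma=\operatorname{Cov}(x)-\operatorname{Cov}(m_\theta)\succeq0 .$$

By the trace bound, $\Gamma$ has at most $CK\tau$ eigenvalues below $1/16$.

Let $\rho=\tau^{-1/4}$ and $\xi_0=-\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is a fresh standard normal vector. Let $v=v(\xi_0)$ maximize $\langle v,\xi_0\rangle$ over the compact set $P$, and put $H=\mathbb E[v\xi_0^\top]$. Then $\operatorname{tr}H=\omega(P)$, and $\|H\|_F\le1$ by Bessel's inequality. Also $a^\top Ha\ge0$ for every $a$, because $\langle v,a\rangle$ is nondecreasing as $\xi_0$ moves in direction $a$. Working in an eigenbasis of $\Gamma$ gives

$$\langle H,\Gamma\rangle\ge\tfrac1{16}\big(\omega(P)-C\sqrt{K\tau}\big).$$

Expand $v$ and $h$ in Hermite polynomials. The degree-$j$ term of $\mathbb E\langle v(\xi_0),h(\xi)\rangle$ carries the factor $(-\rho)^j$, and $\mathbb Eh=0$. Hence

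$$\mathbb E\langle v,x'-m\rangle\le-\rho\sqrt t\,\langle H,\Gamma\rangle+C\rho^2\sqrt{K\tau}.\tag{5}$$

On the other hand, $I(x';\xi_0)\le\tau$. Two applications of (F3) give

$$\mathbb P(\langle v,x'\rangle<-s)\le(\tau+1)/T,\qquad\mathbb E\langle v,x'\rangle^2\le K(\tau+1).$$

By Cauchy–Schwarz, $\mathbb E\langle v,x'\rangle\ge-s-2\sqrt K$. Since $|m|\le\sqrt K$, the left side of (5) is at least $-4s$. Rearranging,

$$\omega(P)\le C\big(\sqrt{K\tau}+s\rho^{-1}\sqrt{d/\tau}+\rho\sqrt{Kd}\big)\le Cs\sqrt d\,T^{-1/8}.\qquad∎$$

### B. Proof of Theorem 1

Condition on the history at the start of a phase. Call a cell $S$ *live* if

$$\mu_S\big(|\langle c,x\rangle|\le\sigma'\big)\ge e^{-\Lambda}.$$

Let $\mathcal D$ be the family of the other cells, and let $\eta=\nu(\mathcal D)$. Given the target, $\mathcal D$ does not depend on the random choices made in this phase. We first prove two counting lemmas.

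**Lemma 4.** *Let $V'\subseteq V\subseteq\{-1,0,1\}^d$ and $m=\operatorname{rank}V-\operatorname{rank}V'$. For any numbers $a_z$, at most $\exp(C(mJ+d\log d))$ vectors $v\in\mathcal N_V$ satisfy both $\|v\|_V\le3\sigma$ and $|\langle v,z\rangle-a_z|\le d^3\delta$ for all $z\in V'$.*

*Proof:* Project onto $\operatorname{span}V$, and let $r$ be its dimension. Take a basis from $V$ with $r-m$ members in $V'$. Its Gram determinant is at least one. The $\|\cdot\|_V$-balls of radius $\delta/2$ around the vectors in question are disjoint, and they lie in a parallelepiped of volume at most $(3d^3\delta)^{r-m}(7\sigma)^m$.

Now take a basis $b_1,\dots,b_r\in V$ of maximum volume. This volume is at most $d^{r/2}$, and every member of $V$ has coefficients in $[-1,1]$ in this basis. Each ball thus contains a translate of $\{v:|\langle v,b_i\rangle|\le\delta/(2d)\text{ for all }i\}$, whose volume is at least $(\delta/d)^rd^{-r/2}$. Dividing the two volumes proves the claim. ∎

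**Lemma 5.** *A cell $S$ and a labeling $\hat y$ determine a list of at most $\exp\big(CJ(1+K^2dT^{-1/4})\big)$ vectors with the following property. If $S$ is live and $\mu_S(\hat y\ne y)\le e^{-T}$, then the list contains a vector within distance $\sigma'$ of $\bar c$.*

*Proof:* We start from $u=0$, which is within $\sigma$ of $\bar c$, and halve the distance bound at most $J$ times.

Suppose $|u-\bar c|\le r$ with $r\ge\sigma'$. Let $s$ be a large constant multiple of $K$. By Lemma 2,

$$\mu_S\big(|\langle u-\bar c,\bar x\rangle|>sr\big)\le e^{-\Lambda}/2 .$$

Since $S$ is live, there is a sign $b$ for which

$$S_b=\{x\in S:\ \hat y_x=b,\ |\langle u,\bar x\rangle|\le2sr\}$$

has mass at least $e^{-\Lambda}/4$. Conditioned on $S_b$, the vector $\bar x$ is $CK^2$-regular, and $\hat y$ errs with probability at most $e^{-T/2}$.

At every point of $S_b$ where $\hat y$ is correct, $b\langle\bar c-u,\bar x\rangle\ge-\delta-2sr\ge-3sr$. So $b(\bar c-u)/r$ lies in the set of Lemma 3 for the conditional measure, with parameters $3s$ and $T/2$. This set is determined by $u,r,b$ and $\hat y$. By (F1) it has a $1/2$-net of size $\exp(CK^2dT^{-1/4})$. Specifying $b$ and a net point gives a vector within $r/2$ of $\bar c$. The list consists of the outcomes of all sequences of such choices. ∎

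The rest of the proof has five parts. Entropies are averaged over the history within the phase.

**1) Entropy after Step 1.** This step makes at most $Md/T\le d$ mistakes. Retain a drawn cell if it is live and the procedure succeeded on it. Specify which cells are retained, and for each of them the appropriate entry of the list in Lemma 5. This side information has entropy at most

$$CMJ(1+K^2dT^{-1/4})=O(d\log d).$$

It determines $\langle c,z\rangle$ to within $2\sqrt d\,\sigma'$ for every difference $z$ within a retained cell. Apply Lemma 4 with $V=\Delta$ and with $V'$ the set of these differences. By part 3 of Theorem 3, the entropy $H_1$ of $U$ after Step 1 satisfies

$$H_1\le C(d\log d+JR\,\mathbb E\eta).\tag{6}$$

**2) Mistakes in Step 2.** Consider one pass, and let $p$ be the posterior of $U$ before it. Let $\mathcal U$ and $\mathcal U'$ be the sets of values for which the cell is unsettled before and after the pass.

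If the pass labels the whole cell, then $\mathcal U'$ is empty. Otherwise it finds an arc from a positive point to a negative point. In both cases $p(\mathcal U')\le p(\mathcal U)/2$. In particular the number of passes is finite, since $U$ takes finitely many values.

Let $f$ equal $3/2$ on $\mathcal U'$, $1/2$ on $\mathcal U\setminus\mathcal U'$, and $1$ elsewhere. For every outcome of the pass, $\sum_up(u)f(u)\le1$. By (F3), the mutual information $I$ between $U$ and the outcome is at least $\mathbb E\log f(U)$. Consequently

$$q<\mathbb P(U\in\mathcal U)\le C\big(I+\mathbb P(U\in\mathcal U\setminus\mathcal U')\big).$$

Sum over all passes and take expectations. The information terms total at most $H_1$, and each drawn cell becomes settled at most once. The expected number of mistakes in Step 2 is therefore at most

$$CG^2(H_1+M').\tag{7}$$

The scanning of a cell stops when its posterior probability of being unsettled is at most $q$. By the law of total expectation, as in the threshold guarantee for calibrated predictors [18, Corollary 1], it is left unsettled with probability at most $q$. So at most $qM'$ drawn cells remain unsettled in expectation.

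**3) Entropy after Step 2.** For a drawn cell and a sign $b$, let $x_b$ minimize $b\langle U,x\rangle$ among the points of the cell known to have label $b$. We claim that if the cell is live and settled, then some $b$ satisfies

$$|\langle c,x_b\rangle|\le\sigma'+\delta .\tag{8}$$

We always have $b\langle c,x_b\rangle\ge-\delta$. If the cell is fully labeled, take a point $x$ in it with $|\langle c,x\rangle|\le\sigma'$, and let $b=y_x$. Then $b\langle c,x_b\rangle\le\sigma'+\delta$, because $\|U-c\|_\Delta\le\delta$. If the cell is settled by a pair $x^+,x^-$, take $b=+1$. Then $\langle c,x_b\rangle\le\langle c,x^-\rangle+\delta\le2\delta$. This proves (8).

Now specify $U$, and for each drawn cell either a valid sign or the fact that it is not both live and settled. Apply Lemma 4 with $V=\Delta\cup Z$ and with $V'$ consisting of $\Delta$ and the resulting points $x_b$. The span of $V'$ contains every drawn cell that is live and settled. Each further cell adds at most one dimension modulo $\Delta$. By part 4 of Theorem 3, the entropy $H_2$ of $\hat U$ after Step 2 satisfies

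$$H_2\le H_1+M'\log3+CJ\big(d/G+R\,\mathbb E\eta+qM'\big)+Cd\log d .\tag{9}$$

**4) Mistakes in Step 3.** We show that the expert $u=\hat U$ makes $O(d\log d)$ mistakes.

If $x\notin Z_u$, then $\langle c,x\rangle$ has the sign of $\langle u,x\rangle$ and magnitude above $\delta$. Since $y_x\langle c,x\rangle\ge-\delta$, the prediction is correct.

If $x\in Z_u$, then $|\langle c,x\rangle|\le3\delta$. Applying (F5) to the function $y_x\langle v,x\rangle+\delta$ on $\mathcal V^*$ gives

$$\|v\|_{Z_u}\le8d\delta\qquad(v\in\mathcal V^*).\tag{10}$$

Let $(x,v)$ be the maximizing pair at a query with $x\in Z_u$, and put $r=|\langle v,x\rangle|>\sigma'$. The vector $(\delta/r)v$ lies in $\mathcal V'$, because $\mathcal V'$ is convex and contains $0$. Its inner product with every point of $Z'$ has magnitude at most $\delta$, by maximality. It therefore lies in $\mathcal V^*$, and (10) gives $\|v\|_{Z_u}\le8dr$.

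It follows that $\mathcal L_u$ contains both $0$ and the projection of $(\sigma'/r)v$ onto $\operatorname{span}Z_u$. So the range of $\langle\cdot,x\rangle$ on $\mathcal L_u$ has length at least $\sigma'$. By (F5), a mistake leaves at most a fraction $1/2+d\delta/\sigma'=5/8$ of the volume.

The body $\mathcal L_u$ starts as the $\|\cdot\|_{Z_u}$-ball of radius $64d^2\delta$ and always contains the ball of radius $\delta$. This proves the claim. By (F4), Step 3 makes at most $C(H_2+d\log d)$ mistakes in expectation.

**5) Summing over phases.** We have $M'=O(dG\log^2d)$. By (6), (7) and (9), a phase costs

$$O\big(dG^3\log^2d+G^6R\,\mathbb E\eta\big)$$

in expectation. At its end $c\in\mathcal V^*\subseteq\mathcal V'$, so $|\langle c,x\rangle|\le\sigma'$ on $Z'$. Part 2 of Theorem 3 then applies in every phase except the last. Thus the values of $\eta$ sum to at most $1+2R/\Lambda$ along every run.

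There are $O(d\log d/J)$ phases, so the total is

$$O\Big(\frac{d^2\log^3d}{G}+G^6R+\frac{G^6R^2}{\Lambda}\Big)=O\Big(\frac{d^2\log^3d}{G}\Big).$$

This bound holds for every prior. The minimax theorem gives Theorem 1 with $\alpha=\alpha_0/800$. ∎

### C. Proof of Theorem 2

We first predict the labels of a noticeable fraction of a strongly stable set.

**Lemma 6.** *There is an absolute constant $\alpha_1\in(0,1)$ with the following property. Let $\mu$ be strongly $K$-stable, where $1\le K\le\Theta$ and $C\le\Theta\le d^{\alpha_1}$. A procedure that always makes at most $d/\Theta$ mistakes outputs a partial labeling. With probability at least $1-1/\Theta$, its domain has mass at least $1/(CK^3)$ and its errors have mass at most $e^{-\Theta}$.*

*Proof:* Use normal coordinates, rescale $\bar w$ to unit length, and write $z_x=y_x\bar x$.

*Average margin.* Write $\bar w=(a,b)$ and let $S'=\{x:|\langle\bar w,\bar x\rangle|\le1/4\}$. Suppose $S'$ is nonempty. If $|a|\ge1/2$, Lemma 1(b) applies with $m=1$. Otherwise $|b|>\sqrt3/2$, and Lemma 1(a) applies with $t=1$. Strong stability gives $\mu(S')\le e^{-1/(2K)}$ in both cases. Hence

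$$\mathbb E_\mu\langle\bar w,z_x\rangle\ge\gamma:=1/(16K).$$

*Width.* Set $s=\Theta^4$ and

$$P=\{u:\ |u|\le1,\ \langle u,z_x\rangle\ge-s\text{ for all }x\in S\}.$$

This set is unknown to the learner, and it contains $0$ and $\bar w$. One of the two labels has mass at least $1/2$. Applying Lemmas 2 and 3 to that label, with $T=d$, gives $\omega(P)\le Csd^{3/8}$.

*Sampling.* Let $F(x,b)>0$ be a known function of a point and a sign. One mistake suffices to draw a labeled point with probability proportional to $\mu(x)F(x,y_x)$. Give each pair $(x,b)$ an independent exponential clock of rate $\mu(x)F(x,b)$. Go through the pairs in the order of their clocks, predicting $-b$ for $x$, and stop at the first pair with $y_x=b$. Fresh clocks give independent samples.

*Finding a point of $P$.* Let $\mathcal C$ be a known closed convex subset of the unit ball containing $\bar w$. Start at any $u\in\mathcal C$. Predict $\operatorname{sign}\langle u,\bar x\rangle$ on the points with $|\langle u,\bar x\rangle|>s$ until a label disagrees. If none does, then $u\in P$. Otherwise replace $u$ by the projection of $u+(s/d)z_x$ onto $\mathcal C$ and repeat.

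Each update lowers $|u-\bar w|^2$ by at least $s^2/d$. So at most $4d/s^2$ mistakes produce a point of $P\cap\mathcal C$. The procedure aborts if $\mathcal C$ is empty or if this number of updates is exceeded.

*Boosting.* Put $n=\lceil d^{7/8}\rceil$ and $n_1=\lceil8s(\Theta+1)/\gamma\rceil=O(\Theta^6)$. Let $\hat z$ be the average of $z_x$ over $n$ samples from $\mu$. For $j=1,\dots,n_1$, do the following.

1. Draw $n$ samples from the measure $\mu_j$ proportional to $\mu(x)\prod_{i<j}(1+\ell_i(x,y_x))$.
2. Let $\mathcal C_j$ consist of the vectors $u$ in the unit ball with $\langle u,\hat z\rangle\ge3\gamma/4$ and with $\langle u,z_x\rangle\ge0$ on these samples. Find $u_j\in P\cap\mathcal C_j$.
3. Set $\ell_j(x,b)=\min\{1,(-b\langle u_j,\bar x\rangle)_+/s\}$.

The total number of mistakes is at most $(n_1+1)n+n_1(4d/s^2+1)$. This is at most $d/\Theta$ when $\alpha_1$ is small.

Each $\mu_j$ has density at most $2^{n_1}$ relative to $\mu$. Apply Lemma 2 and (F2) to each batch, conditionally on the earlier ones. Use $f(t)=t$ for the batch defining $\hat z$, and $f(t)=(-t)_+$ for the others. Each expected uniform deviation over $P$ is at most

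$$Csd^{3/8}\sqrt{Kn_1/n}\le\Theta^Cd^{-1/16}.$$

For small $\alpha_1$, Markov's inequality and a union bound show that, with probability at least $1-1/\Theta$, all of these deviations are at most $\min\{\gamma/4,s/n_1\}$. On this event $\bar w\in\mathcal C_j$ for every $j$, and

$$\mathbb E_\mu\langle u_j,z_x\rangle\ge\gamma/2,\qquad\mathbb E_{\mu_j}\ell_j(x,y_x)\le1/n_1 .$$

Let $u$ be the average of the $u_j$. Output $\operatorname{sign}\langle u,\bar x\rangle$ wherever $|\langle u,\bar x\rangle|\ge\gamma/4$. We have $\mathbb E_\mu|\langle u,\bar x\rangle|\ge\gamma/2$ and $\mathbb E_\mu\langle u,\bar x\rangle^2\le CK$. By Cauchy–Schwarz, the domain has mass at least $1/(CK^3)$.

Since $u_j\in P$, the truncation in $\ell_j(x,y_x)$ is inactive. An error at $x$ therefore implies $\sum_j\ell_j(x,y_x)\ge n_1\gamma/(4s)\ge2\Theta+2$. On the other hand,

$$\mathbb E_\mu2^{\sum_j\ell_j}\le\mathbb E_\mu\prod_j(1+\ell_j)\le(1+1/n_1)^{n_1}\le e .$$

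So the errors have mass at most $e\cdot4^{-\Theta-1}\le e^{-\Theta}$. ∎

To prove Theorem 2, put $\alpha_0=\alpha_1/9$ and $\Theta=T^9$. Let $S'$ be the set of points that have no output label yet. While $\mu(S')\ge e^{-T}/2$, choose a nonempty $S''\subseteq S'$ maximizing

$$4KT\log\mu(S'')-\phi(S'').$$

By maximality, $\mu(\cdot\mid S'')$ is strongly $4KT$-stable. Put $a=\log(\mu(S')/\mu(S''))$. Comparison with $S'$, followed by Lemma 1 and (3), gives

$$4KTa\le\phi(S)-\phi(S'')\le K(T+2+a).$$

Hence $a\le1$.

Apply Lemma 6 to $\mu(\cdot\mid S'')$. A successful call assigns labels to at least a fraction $1/(CT^6)$ of the mass of $S'$. So $CT^7$ successful calls suffice, and we allow no more calls than this. Any remaining points receive arbitrary labels.

The number of mistakes is at most $CT^7d/\Theta\le d/T$. All calls succeed with probability at least $1-CT^7/\Theta\ge1/2$. In that case the error is at most $e^{-T}/2+CT^7e^{-\Theta}\le e^{-T}$. ∎

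### D. Proof of Theorem 3

For a positive definite matrix $A$, write $|x|_A^2=x^\top Ax$ and

$$g_h(A)=\operatorname{tr}(d^{-h}A)-\log\det(d^{-h}A)-d\ \ge0 .$$

Given positive definite $A,B$, define the cost of a cell $S$ with center $o_S$ by

$$F(S)=\phi(S)+\log\sum_{x\in S}\exp\big(|x-o_S|_A^2+G^3|x|_B^2\big)\ \ge0 .$$

Let

$$\Psi(Z)=\min\Big\{\Lambda\log\sum_Se^{F(S)/\Lambda}+g_J(A)+G^3g_G(B)\Big\},\tag{11}$$

where the minimum is over partitions of $Z$, centers, and the matrices $A,B$. It is attained, because there are finitely many partitions and each has compact sublevel sets. Taking one cell, center $0$ and $A=B=I$ shows that $0\le\Psi(Z)\le R$.

Fix a minimizer. Let $\nu(S)$ be proportional to $e^{F(S)/\Lambda}$, and let $\mu_S(x)$ be proportional to the term of $x$ in the sum defining $F(S)$. Since $F(S)\le R$,

$$|x-o_S|_A^2\le R,\qquad|x|_B^2\le RG^{-3}\qquad(x\in S).\tag{12}$$

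Differentiating (11) in $o_S$ shows that $o_S$ is the mean of $\mu_S$. Differentiating in $A$ and $B$ gives

$$\sum_S\nu(S)\operatorname{Cov}(\mu_S)=A^{-1}-d^{-J}I,\qquad\sum_S\nu(S)\,\mathbb E_{\mu_S}xx^\top=B^{-1}-d^{-G}I .\tag{13}$$

**1) Stability.** Let $S'$ be a nonempty proper subset of a cell, with $p=\mu_S(S')$. Suppose some center gives $S'$ cost at most $F(S)-b$. Split off $S'$, keeping the old center for the rest. By Lemma 1, the term $e^{F(S)/\Lambda}$ is multiplied by at most

$$(1-p)^{1/\Lambda}+e^{-b/\Lambda}\le1-p/\Lambda+e^{-b/\Lambda}.$$

Minimality therefore implies

$$b\le\Lambda\log(\Lambda/p).\tag{14}$$

With the old center for $S'$, we may take $b=\phi(S)-\phi(S')$. This proves part 1.

We also need a covariance bound. Let $|a|_A=1$, $t>0$, and $S'=\{x\in S:a^\top A(x-o_S)\ge t\}$. This is a proper subset, since $o_S$ is the mean. With center $o_S+ta$ we may take $b=t^2$, so (14) gives $\mu_S(S')\le\Lambda e^{-t^2/\Lambda}$. Integrating the two tails yields

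$$A^{1/2}\operatorname{Cov}(\mu_S)A^{1/2}\preceq\Lambda(1+\log2\Lambda)I\preceq KI .\tag{15}$$

**2) Decrease of the potential.** Intersect the cells with $Z'$, drop the empty ones, and keep the centers and matrices. No cost increases, and the cost of each surviving cell of $\mathcal D$ falls by at least $\Lambda$. Hence

$$\Psi(Z')-\Psi(Z)\le\Lambda\log\big(1-(1-e^{-1})\eta\big)\le-\Lambda\eta/2 .$$

**3) Ranks.** Let $k_A$ be the number of eigenvalues of $A$ that are at most $d^J/2$. Form a matrix from $r=\operatorname{rank}\Delta$ independent members of $\Delta$. Its $r$ singular values are at most $d$, and their product is at least one because the entries are integers.

By (12), each column has a component of length at most $\sqrt{8R}\,d^{-J/2}$ in the eigenspaces of the remaining eigenvalues of $A$. So all but $k_A$ of the singular values are at most $d^{-J/4}$. The same argument applies to $Z$, with $k_B$ the number of eigenvalues of $B$ that are at most $d^G/2$. We obtain

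$$\operatorname{rank}\Delta\le k_A+4d/J,\qquad\operatorname{rank}Z\le k_B+4d/G .\tag{16}$$

**4) Sampling cells.** Suppose matrices $D_S$ satisfy $0\preceq D_S\preceq bI$ and $\operatorname{tr}D_S\le R$. Suppose also that the quadratic form of $\sum_S\nu(S)D_S$ is at least $1/2$ on the unit sphere of a $k$-dimensional subspace.

The cells of $\mathcal D$ contribute trace at most $\eta R$. Hence there is a subspace $E$, of dimension at least $k-4\eta R$, on whose unit sphere the other cells contribute at least $1/4$.

Draw and retain cells as in part 3 of the theorem. Let $E'$ be the part of $E$ orthogonal to the ranges of the matrices retained so far. Retaining $S$ lowers $\dim E'$ by the rank of the compression of $D_S$ to $E'$. This rank is at least the trace of the compression divided by $b$. Each draw therefore lowers $\dim E'$ by at least $\dim E'/(8b)$ in conditional expectation.

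After $\lceil8b\log d\rceil$ draws we have $\mathbb E\dim E'\le1$. The retained ranges then span a space of expected dimension at least $k-4\eta R-1$.

For part 3, take $D_S=A^{1/2}\operatorname{Cov}(\mu_S)A^{1/2}$, $b=K$ and $k=k_A$. For part 4, take $D_S=B^{1/2}\mathbb E_{\mu_S}[xx^\top]B^{1/2}$, $b=RG^{-3}$ and $k=k_B$. The hypotheses follow from (12), (13) and (15). Since $\mu_S$ has full support, the ranges of these matrices are $A^{1/2}\operatorname{span}(S-S)$ and $B^{1/2}\operatorname{span}S$, respectively. Together with (16), this completes the proof. ∎
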